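# THE HEIGHT AT WHICH A TREE FORCES A LADDER IS EXPONENTIAL: $2^{0.133k-2}\le T(k)\le 2^{k/2+o(k)}$ FOR NON-UNIFORM $(k,\delta)$-LADDERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T(k)$ be the least $t$ such that every function $f\colon X\times Y\to[0,1]$ admitting a $(t,2\delta)$-tree admits a non-uniform $(k,\delta)$-ladder. Conant and Terry proved $T(k)\le\binom{2k}{k}-1$ and asked for a bound of order $2^k$. A subsequent paper showed that $T(k)\ge k$, with equality for $k\le3$, and asked whether equality always holds. We prove
$$2^{(1-\sqrt3/2)k-2}\ \le\ T(k)\ \le\ 2^{k/2+o(k)},$$
the lower bound for every $k$ and the upper bound as $k\to\infty$. The first question therefore has a positive answer and the second a negative one. The upper bound rests on a Ramsey theorem for interleaved half graphs that treats both colours at once, together with an argument joining the two resulting configurations into one ladder. The lower bound comes from colouring pairs of levels at random.

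## 1. Introduction

**1.1. The two configurations.** The *leaves* of the binary tree of height $t$ are the strings in $\{0,1\}^t$, and its *nodes* are the strings in $\{0,1\}^{<t}$. We write $\sqsubseteq$ for "is an initial segment of", $\sigma b$ for $\sigma$ with the bit $b$ appended, and $\sigma\wedge\eta$ for the longest common initial segment. Logarithms are to base 2, and $[n]=\{1,\dots,n\}$.

The following notions are Definitions 1.2 and 1.4 of Conant and Terry [1]. Let $f\colon X\times Y\to[0,1]$. A *$(t,s)$-tree* assigns $x_\sigma\in X$ and $r_\sigma\in[0,1]$ to each node and $y_\eta\in Y$ to each leaf, so that
$$\sigma0\sqsubseteq\eta\implies f(x_\sigma,y_\eta)\le r_\sigma,\qquad \sigma1\sqsubseteq\eta\implies f(x_\sigma,y_\eta)\ge r_\sigma+s.$$
A *$(k,\delta)$-ladder* consists of $x_i\in X$, $y_i\in Y$ and $r_i\in[0,1]$, for $i\in[k]$, with
$$i\le j\implies f(x_i,y_j)\ge r_i+\delta,\qquad i>j\implies f(x_i,y_j)\le r_i.$$
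Either configuration is *uniform* if all its thresholds are equal.

**Definition 1** ([2]). $T(k)$ is the least $t\ge1$ such that, for all $X,Y,f$ and $\delta>0$, a $(t,2\delta)$-tree for $f$ forces a $(k,\delta)$-ladder for $f$.

Trees and ladders can be truncated. Hence a single $(t,2\delta)$-tree with no $(k,\delta)$-ladder shows that $T(k)>t$.

**1.2. The bounds being improved, and two questions.** Theorem 1.11 of [1] gives $T(k)\le\binom{2k}{k}-1$, and Question 3.3 there asks whether a height of order $2^k$ is enough. The paper [2] proves $T(2)=2$, $T(3)=3$ and $T(k)\ge k$. It leaves open whether $T(k)=k$ for all $k$.

The case of relations makes slow growth look plausible. For $\{0,1\}$-valued $f$, Terry [4] has recently replaced the exponential bound of Hodges [3] by $O(k^6)$, and reports a further argument giving $O(k\log^2k)$. We show that no subexponential bound holds for $T(k)$.

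**1.3. Results.** Put $c_0=1-\sqrt3/2=0.1339\ldots$.

| | lower bound on $T(k)$ | upper bound on $T(k)$ |
|---|---|---|
| [1] | | $\binom{2k}{k}-1=4^{k-o(k)}$ |
| [2] | $k$ | $k$, for $k\le3$ |
| this paper | $2^{c_0k-2}$ | $(\sqrt2)^{\,k+o(k)}$ |

The upper bound is Theorem 10. It answers Question 3.3 of [1] with roughly the square root of the height requested. The lower bound is Theorem 13, and it gives $T(k)>k$ for all $k\ge60$.

Three further statements are proved along the way. Corollary 11 lowers the factor $4^k$ in the bound of [1] for uniform ladders to $2^{k+o(k)}$. Corollary 14 shows that $T(4m)$ is at least the Ramsey number of $K_{m,m}$. Proposition 15 refutes Conjecture 20 of [2].

**1.4. What is proved and what is assumed.** The main proofs use Szemerédi's regularity lemma, the theorems of Turán and Ramsey, and elementary probability. Corollary 11 also uses one proposition of [1]. No argument relies on computation, and none has been machine-checked. The upper bound is asymptotic and gives no new value of $T(k)$ for small $k$. We do not determine the base of the exponential.

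## 2. Preliminaries

A *colouring of height $t$* is a map $\chi\colon\{0,1\}^{<t}\times\{0,1\}^t\to\{0,1\}$ with $\chi(\sigma,\eta)=b$ whenever $\sigma b\sqsubseteq\eta$. Every $(t,2\delta)$-tree has an associated colouring:
$$\chi(\sigma,\eta)=1\iff f(x_\sigma,y_\eta)\ge r_\sigma+\delta.$$

For a nonempty set $Z$ of leaves, let $\operatorname{Br}(Z)$ be the set of nodes $\sigma$ such that both $\sigma0$ and $\sigma1$ have extensions in $Z$. Call $Z$ *full of height $n$* if each of its members has exactly $n$ initial segments in $\operatorname{Br}(Z)$. In that case, recording only the bits that follow branching nodes identifies $Z$ with $\{0,1\}^n$ and $\operatorname{Br}(Z)$ with $\{0,1\}^{<n}$. The identification preserves the relations $\sigma b\sqsubseteq\eta$, so $\chi$ restricts to a colouring of height $n$.

**Definition 2.** Let $i\in\{0,1\}$. An *$i$-comb of length $\ell\ge0$ in $Z$* consists of nodes $\sigma_1,\dots,\sigma_\ell\in\operatorname{Br}(Z)$ and leaves $\eta_0,\dots,\eta_\ell\in Z$ such that
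$$l\ge j\implies\sigma_j(1-i)\sqsubseteq\eta_l,\qquad l<j\implies\chi(\sigma_j,\eta_l)=i.$$
Let $\kappa_i(Z)$ be the greatest such length, and put $\kappa=\kappa_0+\kappa_1$. A 1-comb and a 0-comb are *linked* if, for both values of $i$, we have $\chi(\sigma,\eta)=i$ for every node $\sigma$ of the $i$-comb and every leaf $\eta$ of the other comb.

The nodes of a comb are distinct initial segments of its last leaf. Both $\kappa_0$ and $\kappa_1$ are monotone in $Z$.

**Lemma 3** (Assembly)**.** *Let $\chi$ be associated with a $(t,2\delta)$-tree for $f$. A comb of length $\ell\ge1$ yields an $(\ell,\delta)$-ladder, which is uniform if the tree is. Linked combs of lengths $\ell,\ell'$, not both zero, yield an $(\ell+\ell',\delta)$-ladder.*

*Proof.* Let $(\sigma_j),(\eta_j)$ be the 1-comb and $(\sigma'_j),(\eta'_j)$ the 0-comb. Take the elements of $X$ and $Y$ indexed by
$$\sigma_\ell,\dots,\sigma_1,\sigma'_1,\dots,\sigma'_{\ell'}\qquad\text{and}\qquad\eta_{\ell-1},\dots,\eta_0,\eta'_1,\dots,\eta'_{\ell'}.$$

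Give the row $\sigma_j$ the threshold $r_{\sigma_j}$. The leaves in earlier positions extend $\sigma_j0$, so their values are at most $r_{\sigma_j}$. The others have colour 1, so their values are at least $r_{\sigma_j}+\delta$.

Give the row $\sigma'_j$ the threshold $r_{\sigma'_j}+\delta$. The leaves in earlier positions have colour 0, so their values are below this threshold. The others extend $\sigma'_j1$, so their values are at least $r_{\sigma'_j}+2\delta$. In particular the threshold is at most 1.

For a single comb, omit the other half of each list. □

**Lemma 4** (Sets of leaves)**.** *Let $n\ge1$ and $\varnothing\ne Z\subseteq\{0,1\}^n$.*

(a) *If $|Z|\ge2$, there is a node $\sigma$ such that each of $\sigma0,\sigma1$ has at least $|Z|/(n+1)$ extensions in $Z$.*

(b) *If $|Z|\ge(n+1)^u$ for an integer $u\ge0$, then $Z$ contains a full set of height $u$.*

(c) *If $\operatorname{Br}(Z)\subseteq S_0\cup S_1$, there are $Z_0,Z_1\subseteq Z$ with $\operatorname{Br}(Z_i)\subseteq S_i$ and $|Z_0||Z_1|\ge|Z|$.*

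*Proof.* (a) Descend from the root, always entering a child with at least as many members of $Z$ as its sibling. This splits $Z$ into one leaf and $n$ abandoned parts. The largest part is nonempty and has size at least $|Z|/(n+1)$. Take the node at which it was abandoned.

(b) Induct on $u$, using (a).

(c) Induct on $|Z|$, the case $|Z|=1$ being trivial. Let $\sigma$ be the longest common initial segment of $Z$, and suppose by symmetry that $\sigma\in S_0$. Apply the induction hypothesis to the parts $Z',Z''$ extending $\sigma0,\sigma1$. Let $Z_0=Z'_0\cup Z''_0$, and let $Z_1$ be the larger of $Z'_1,Z''_1$. Then $|Z_0||Z_1|\ge|Z'|+|Z''|$. □

## 3. Staircases in two colours

In this section $c$ colours the pairs of $[n]$ with 0 and 1, and $K=\lceil(\log n)^3\rceil$. An inequality between sets is understood to hold between all their elements. An *$i$-staircase of length $\ell$* is a sequence
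$$a_1<W_1<a_2<W_2<\dots<a_\ell<W_\ell$$
of points $a_j$, called *pivots*, and $K$-element sets $W_j$, such that $c(a_l,b)=i$ whenever $l\le j$ and $b\in W_j$. Let $s_i$ be the greatest length of an $i$-staircase.

**Theorem 5.** *For every $\varepsilon>0$ and all sufficiently large $n$, every such $c$ satisfies $s_0+s_1\ge(2-\varepsilon)\log n$.*

Here is the idea. In a colour of density $p$, a new pivot should cost a factor $1/p$ in the number of available points. Keeping pivots and sets interleaved costs a further constant factor $C$. We run the construction on $m$-tuples of points instead. There are about $n^m$ tuples and a pivot costs $Cp^{-m}$, so $C$ becomes negligible when $m$ is large.

Fix a colour $i$ and an integer $M\ge2$. If $V\subseteq[n]$ has size $M^d$, its *blocks of level $h$*, for $0\le h\le d$, are the $M^h$ consecutive runs of $V$ of size $M^{d-h}$. A block of level $h<d$ has $M$ *children* of level $h+1$. Write $I_h(z)$ for the block of level $h$ containing $z$.

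Given $A\subseteq V$ and $q\in(0,1]$, call a level $h<d$ *$(A,q)$-rich for $z$* if at least $q|I_h(z)|$ points $a\in A\cap I_h(z)$ satisfy $a<I_{h+1}(z)$ and $c(a,z)=i$. Otherwise call it *$(A,q)$-poor*.

Now let $V_1<\dots<V_m$ each have size $M^d$. For $\mathbf z\in V_1\times\dots\times V_m$ put
$$A_j(\mathbf z)=\{a\in V_j: c(a,z_l)=i\text{ for all }l>j\}.$$
A *position* $(j,h)$, with $j\in[m]$ and $0\le h<d$, is *poor for $\mathbf z$* if $h$ is $(A_j(\mathbf z),q)$-poor for $z_j$.

**Lemma 6** (Counting tuples)**.** *If every member of $\Gamma_0\subseteq V_1\times\dots\times V_m$ has at most $P$ poor positions, then*
$$|\Gamma_0|\le2^{md}\,M^P\,(2KM/q)^m\,(2M^2/q)^{s_i}.$$

*Proof.* Assume $\Gamma_0\ne\varnothing$. We visit positions in lexicographic order, shrinking a nonempty set $\Gamma$, initially $\Gamma_0$, and extending an $i$-staircase, initially empty. On arrival at $(j,h)$ the following will hold.

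- All $\mathbf z\in\Gamma$ have the same $z_1,\dots,z_{j-1}$ and the same block $I=I_h(z_j)$.
- The staircase lies in $V_1\cup\dots\cup V_j$, to the left of $z_j$ for every $\mathbf z\in\Gamma$.
- Every pivot has colour $i$ to $z_j,\dots,z_m$ for every $\mathbf z\in\Gamma$.

To *enter* a child of $I$ is to retain only the tuples whose $j$th coordinate lies in it. The *cost* of a step is the factor by which $|\Gamma|$ shrinks.

*Case A: the last point $\theta$ of the staircase lies in $I$.* If at least half of $\Gamma$ has $z_j$ in the child containing $\theta$, enter that child, at cost at most 2. Otherwise enter the most popular child to its right, at cost at most $2M$. Call the latter step an *exit*.

In the other cases the staircase lies to the left of $I$.

*Case B: $(j,h)$ is poor for at least half of $\Gamma$.* Retain those tuples and enter the most popular child. The cost is at most $2M$.

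*Case C: $(j,h)$ is poor for less than half of $\Gamma$.* By averaging, there is $a\in I$ such that at least $q|\Gamma|/2$ tuples satisfy $a<I_{h+1}(z_j)$ and $c(a,z_l)=i$ for all $l\ge j$. Retain these and enter the most popular child. Let $W$ consist of the $K$ smallest values of $z_j$ that now occur, or of all the values if there are fewer than $K$.

If at least half of the remaining tuples have $z_j\notin W$, retain those and append $a,W$ to the staircase. This is legitimate: $|W|=K$, we have $a<W$, and every point of $W$ has colour $i$ to $a$ and to the earlier pivots. The total cost is at most $2\cdot2M/q$.

Otherwise fix $z_j$ to be the most popular value in $W$, leave the staircase unchanged, and skip the remaining positions with first coordinate $j$. The total cost is at most $2\cdot2KM/q$.

Each step preserves the three conditions, and at the end $\Gamma$ is a single tuple. There are at most $md$ steps; charge a factor 2 to each. Case B occurs at most $P$ times, since its positions are all poor for the final tuple. There are at most $m$ skips and at most $s_i$ extensions of the staircase. After an exit, Case A cannot recur before the next extension, so there are at most $s_i$ exits. Multiplying the costs gives the bound. □

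The next lemma supplies rich levels. If too many levels were poor, the other colour would contain a very long staircase.

**Lemma 7** (Few poor levels)**.** *For each $\varepsilon\in(0,1)$ there is an integer $M\ge2^{4/\varepsilon}$ such that the following holds for all $\alpha,\beta\in(0,1]$ and all $n$ sufficiently large in terms of $\varepsilon,\alpha,\beta$. Suppose that $s_{1-i}\le2\log n$, that $V\subseteq[n]$ has size $N=M^d\ge\beta n$, and that $A\subseteq V$ has size at least $\alpha N$. Then at least $\alpha N/4$ points of $V$ have at most $2\varepsilon d$ levels that are $(A,\alpha/(8M))$-poor.*

*Proof.* Choose $M\ge2^{4/\varepsilon}$ so large that $L=\lceil12(\log M)/\varepsilon\rceil$ satisfies $16L\le M^{1/4}$. Call a block of level less than $d$ *thin* if $A$ has density below $\alpha/2$ in it. A block that is not thin is *even* if $A$ has density at least $\alpha/4$ in each child, and *uneven* otherwise.

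The maximal thin blocks are disjoint, so they contain at most $\alpha N/2$ points of $A$. Hence at least $\alpha N/2$ points lie in no thin block.

For uniformly random $z\in V$, the densities $\rho_h$ of $A$ in $I_h(z)$ form a $[0,1]$-valued martingale, so $\sum_h\mathbb E(\rho_{h+1}-\rho_h)^2\le1$. Conditional on $I_h(z)$ being uneven, the squared increment has expectation at least $\alpha^2/(16M)$. The expected number of uneven blocks containing $z$ is therefore at most $16M/\alpha^2$. Since $d\to\infty$, only $o(N)$ points lie in more than $\varepsilon d$ uneven blocks.

Call $h$ *defective for $z$* if $I_h(z)$ is even and $h$ is poor for $z$. It remains to show that only $o(N)$ points have at least $e=\lceil\varepsilon d\rceil$ defective levels. For a set $H$ of $e$ levels, let $Z_H$ be the set of points for which every level in $H$ is defective.

We descend through the blocks, maintaining a block $I$, a set $Z\subseteq Z_H\cap I$, and a $(1-i)$-staircase to the left of $I$ whose pivots have colour $1-i$ to all of $Z$. Start with $I=V$, $Z=Z_H$ and the empty staircase. Stop as soon as $|Z|<8MK$, which happens by level $d$. At a level outside $H$, enter the most popular child, at cost at most $M$.

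At a level in $H$ the block $I$ is even. Pick a uniformly random point of $A$ in each child. Any given point is picked with probability at most $4M/(\alpha|I|)$. The level is poor for each $z\in Z$, so with probability at least $1/2$ all the points picked to the left of the child of $z$ have colour $1-i$ to $z$. Fix the picks so that the set $Z^*$ of such $z$ has size at least $|Z|/2\ge4MK$.

Call a child *heavy* if it contains at least $K$ points of $Z^*$. The heavy children contain at least three quarters of $Z^*$. Replace $Z$ by the part of $Z^*$ in one child, chosen as follows.

- If the first $2L$ heavy children (all of them, if there are fewer) contain at least a quarter of $Z^*$, enter the most popular of these. The cost is at most $16L$.
- Otherwise the later heavy children contain at least half of $Z^*$. Enter the most popular of them, at cost at most $4M$. Extend the staircase $L$ times: for $j\in[L]$, use the picked point in the $(2j-1)$st heavy child as the pivot, and $K$ points of $Z^*$ in the $2j$th as the set.

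The definition of $Z^*$ ensures that the stated conditions persist. The second alternative occurs at most $s_{1-i}/L\le3(\log N)/L$ times. Consequently
$$|Z_H|\le8MK\cdot M^{d-e}(16L)^e\cdot M^{3(\log N)/L}\le8MK\cdot N^{1-3\varepsilon/4}\cdot N^{\varepsilon/4}.$$
There are at most $2^d\le N^{\varepsilon/4}$ choices of $H$. The union of the sets $Z_H$ thus has size at most $8MKN^{1-\varepsilon/4}=o(N)$. □

The last ingredient is a standard consequence of regularity.

**Lemma 8** (A common density)**.** *Given integers $m,M\ge2$ and $\gamma\in(0,1)$, there is $\beta>0$ such that, for all large $n$ and every $c$, there are $p\in[0,1]$ and sets $V_1<\dots<V_m$ of a common size $N=M^d\ge\beta n$ with the following property. If $j\ne l$ and $A\subseteq V_j$, $B\subseteq V_l$ have size at least $\gamma N$, then the density of colour 1 between $A$ and $B$ is within $\gamma$ of $p$.*

*Proof.* A pair of sets is *$\gamma'$-regular* if passing to subsets of relative size at least $\gamma'$ changes the density between them by at most $\gamma'$. The regularity lemma [5] states that for all $\gamma'>0$ and $R_0$ there is $R_1$ with this property: every sufficiently large graph has $R\in[R_0,R_1]$ disjoint vertex sets of a common size $u$, covering all but a $\gamma'$-fraction of the vertices, among which at most $\gamma'R^2$ pairs are not $\gamma'$-regular.

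Let $w$ be the Ramsey number for an $m$-clique in $\lceil2/\gamma\rceil$ colours. Apply the lemma to colour 1, with $\gamma'=\min\{\gamma/(2mM),1/(4w)\}$ and $R_0=2w$. By Turán's theorem, at least $R/(2\gamma'R+1)\ge w$ of the sets are pairwise regular. By Ramsey's theorem, some $m$ of these have all their pairwise densities in one interval of length at most $\gamma/2$. Let $p$ be one of those densities.

To order the sets, sweep $[n]$ from the left. When one of them has accumulated $\lfloor u/m\rfloor$ points, keep those points, retire that set, and reset all counts. Each round uses at most $\lfloor u/m\rfloor$ points of any unretired set, so all $m$ rounds are completed. Shrink the resulting sets to size $N$, the largest power of $M$ not exceeding $\lfloor u/m\rfloor$. Then $N\ge u/(mM)\ge n/(2mMR_1)$. Also $\gamma N\ge\gamma'u$, so regularity gives the conclusion. □

*Proof of Theorem 5.* We may assume $s_0,s_1\le2\log n$. Let $0<\varepsilon<1/100$, take $M$ from Lemma 7, and set
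$$m=\lceil\log(16M^3)/\varepsilon\rceil,\qquad\gamma=\min\{\varepsilon/20,\ 5^{-m}/(8m)\}.$$
Apply Lemma 8, and put $p_1=p$ and $p_0=1-p$. We claim that, for large $n$,
$$p_i\ge\tfrac14\implies s_i\ge\frac{(1-3\varepsilon)\log n}{\log(1/p_i)+2\varepsilon}.\tag{1}$$

Let $\pi$ be the largest integer multiple of $\gamma$ not exceeding $p_i-\gamma$, and let $\alpha=\pi^m$. Then $\pi\ge1/5$, $\alpha\ge8m\gamma$ and $\log(1/\pi)\le\log(1/p_i)+\varepsilon$. Only finitely many values of $\alpha$ can arise, so the required size of $n$ depends on $\varepsilon$ alone.

Choose $z_m\in V_m,\dots,z_1\in V_1$ in this order. We maintain that, once $z_{j+1},\dots,z_m$ have been chosen, their common neighbourhood in colour $i$ has at least $\pi^{m-j}N$ points in each $V_l$ with $l\le j$. These neighbourhoods have size at least $\gamma N$. By Lemma 8, for each $l<j$ fewer than $\gamma N$ choices of $z_j$ would violate the next such condition in $V_l$.

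The set $A_j(\mathbf z)$ is already determined and has size at least $\alpha N$. By Lemma 7, at least $\alpha N/4$ choices of $z_j$ have at most $2\varepsilon d$ levels that are $(A_j(\mathbf z),q)$-poor, where $q=\alpha/(8M)$. So at least $\alpha N/4-m\gamma N\ge\alpha N/8$ choices meet both requirements.

We obtain at least $(\alpha N/8)^m$ tuples, each with at most $2\varepsilon md$ poor positions. Apply Lemma 6, take logarithms and divide by $m$. Since $2M^2/q=16M^3\pi^{-m}$, the result is
$$\log N-O_\varepsilon(\log K)\le d+2\varepsilon\log N+s_i\big(\log(1/\pi)+\varepsilon\big).$$
As $d\le(\varepsilon/4)\log N$ and $N\ge\beta n$, this proves (1).

If some $p_i$ exceeds $3/4$, then (1) already gives $s_i\ge2\log n$. Otherwise $p\in[1/4,3/4]$, and $\log(1/p_i)\ge0.4$ for both colours. The function $1/\log(1/p)$ is convex on this interval, since its second derivative has the sign of $2+\ln p$. It equals 1 at $p=1/2$. Hence
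$$s_0+s_1\ge\frac{1-3\varepsilon}{1+5\varepsilon}\left(\frac1{\log(1/p_0)}+\frac1{\log(1/p_1)}\right)\log n\ge\frac{1-3\varepsilon}{1+5\varepsilon}\cdot2\log n.$$
Since $\varepsilon$ was arbitrarily small, the theorem follows. □

## 4. The upper bound: height $2^{k/2+o(k)}$

We first transfer Theorem 5 to trees. A comb prescribes the direction taken at each of its nodes, and the sets $W_j$ provide enough choice to arrange this.

**Proposition 9.** *For every $\varepsilon>0$ and all sufficiently large $n$, every colouring of height $n$ satisfies $\kappa(\{0,1\}^n)\ge(2-\varepsilon)\log n$.*

*Proof.* Let $z$ be a uniformly random leaf. For $b\in[n]$, let $\nu_b$ be the node formed by the first $b-1$ bits of $z$. For $a\in[n]$, let $\lambda_a$ be the leaf consisting of $\nu_a$, then the bit $1-z(a)$, then zeros. Define
$$c(a,b)=\chi(\nu_b,\lambda_a)\qquad(a<b).$$
This value depends only on the first $b-1$ bits of $z$.

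Consider a list $(i;a_1<\dots<a_j)$ with $1\le j\le\lceil2\log n\rceil$. Call $b>a_j$ a *candidate* if $c(a_l,b)=i$ for all $l\le j$. Call the list *unlucky* if it has at least $K$ candidates and $z(b)=i$ at each of the first $K$. Whether $b$ is a candidate is decided before $z(b)$ is revealed, so a given list is unlucky with probability at most $2^{-K}$. For large $n$ the number of lists is at most $2(n+1)^{\lceil2\log n\rceil}<2^K$. Fix $z$ for which no list is unlucky.

Take an $i$-staircase for $c$ of length $\ell\le\lceil2\log n\rceil$. The points of $W_j$ are candidates for $(i;a_1,\dots,a_j)$. Hence there is a candidate $b_j\le\max W_j$ with $z(b_j)=1-i$. We have $a_1<b_1<\dots<a_\ell<b_\ell$, and
$$\sigma_j=\nu_{b_j},\qquad\eta_{j-1}=\lambda_{a_j}\quad(j\in[\ell]),\qquad\eta_\ell=z$$
is an $i$-comb. Indeed, for $l\ge j$ the leaf $\eta_l$ agrees with $z$ through bit $b_j$, and for $l<j$ we have $\chi(\sigma_j,\eta_l)=c(a_{l+1},b_j)=i$.

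Thus $\kappa_i\ge\min\{s_i,\lceil2\log n\rceil\}$ for both colours, and Theorem 5 applies. □

The two combs just found need not be linked. The next proof links them while losing only $O(\sqrt k\log k)$ in total length.

**Theorem 10.** *For every $\varepsilon>0$ there is $k_0$ such that the following holds for all $k\ge k_0$, all $f\colon X\times Y\to[0,1]$ and all $\delta>0$. If $f$ admits a $(\lceil2^{(1/2+\varepsilon)k}\rceil,2\delta)$-tree, then $f$ admits a $(k,\delta)$-ladder. Consequently $T(k)\le2^{k/2+o(k)}$.*

*Proof.* We may take $\varepsilon<1/4$. Let $k$ be large and $t=\lceil2^{(1/2+\varepsilon)k}\rceil$, so that $\log(t+1)\le k$. Let $\chi$ be the colouring of the given tree, and suppose there is no $(k,\delta)$-ladder. By Lemma 3, $\kappa(Z)<2k$ for every $Z$.

*Step 1: a tree whose tall subtrees all contain long combs.* Choose a full set $F$ maximising
$$\operatorname{height}(F)\cdot2^{-\kappa(F)/\sqrt k}.$$
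Its height $n$ satisfies $t\,2^{-2\sqrt k}\le n\le t$. Identify $F$ with $\{0,1\}^n$. Proposition 9 gives $\kappa(F)\ge(1+\varepsilon)k$ for large $k$.

Put $g=6\sqrt k\log k$, and call an $i$-comb *long* if its length is at least $\kappa_i(F)-g$. If $F'\subseteq F$ is full of height at least $n/k^6$, maximality gives $\kappa(F')\ge\kappa(F)-g$. Both $\kappa_i$ are monotone, so $F'$ contains long combs of both colours. By Lemma 4(b),
$$\text{every }Z\subseteq F\text{ with }\log|Z|\ge k\lceil n/k^6\rceil\text{ contains long combs of both colours.}\tag{2}$$
Since $\kappa(F)-2g\ge k$, a linked pair of long combs will contradict Lemma 3.

*Step 2: a set in which every leaf sees both colours.* Choose a nonempty $E\subseteq F$ maximising $2^{-\kappa(E)/k}\log|E|$. Then $\log|E|\ge n/4$. Put $D=\lceil n/k^3\rceil$.

We claim that for every $y\in E$ and each colour $i$, every $Z\subseteq E$ with $|Z|\ge2^{-n/(20k)}|E|$ contains a full set $Q$ of height $D$ such that
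$$\chi(\sigma,y)=i\quad\text{for all }\sigma\in\operatorname{Br}(Q).\tag{3}$$

Lemma 4(c) gives $Z_0,Z_1\subseteq Z$ with $|Z_0||Z_1|\ge|Z|$ and $\chi(\cdot,y)=b$ on $\operatorname{Br}(Z_b)$. We show that, for both $b$,
$$\log|Z_b|\le\log|E|-n/(10k).\tag{4}$$
This is clear if $|Z_b|=1$. Otherwise take $\sigma$ from Lemma 4(a) for $Z_b$, and let $Z'$ be the part of $Z_b$ extending $\sigma(1-b)$. Placing $\sigma$ and $y$ in front of any $b$-comb in $Z'$ gives a longer $b$-comb in $E$. Hence $\kappa(Z')\le\kappa(E)-1$, and maximality gives
$$\log|Z'|\le2^{-1/k}\log|E|\le\Big(1-\frac1{2k}\Big)\log|E|\le\log|E|-\frac n{8k}.$$
Since $\log|Z_b|\le\log|Z'|+k$, we obtain (4).

Using (4) with $b=1-i$ gives $\log|Z_i|\ge n/(20k)\ge Dk$. Lemma 4(b) now proves the claim.

*Step 3: two random branches.* For $z\in E$ and $J\subseteq\{0,\dots,n-1\}$, let $z|J$ be the set of initial segments of $z$ whose lengths lie in $J$. Say that $(z,J)$ *$i$-serves* $(z',J')$ if $E$ contains a long $i$-comb such that

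- each of its nodes $\sigma$ lies in $z|J$ and satisfies $\chi(\sigma,z')=i$;
- each of its leaves $\eta$ satisfies $\chi(\tau,\eta)=\chi(\tau,z)$ for all $\tau\in z'|J'$.

Choose $z,z'\in E$ and sets $J,J'$ of size $\lfloor n/(40k)\rfloor$, uniformly and independently. We show that, for any fixed $i,z',J'$, the pair $(z,J)$ $i$-serves $(z',J')$ with probability at least $2/3$.

Partition $E$ according to the pattern $(\chi(\tau,\eta))_{\tau\in z'|J'}$. There are at most $2^{n/(40k)}$ classes. From each class remove disjoint full sets $Q$ of height $D$ satisfying (3) with $y=z'$, for as long as possible. Call them *tiles*; they do not depend on $J$. By Step 2, the tiles cover all but at most a $2^{-n/(40k)}$ fraction of $E$.

For $z$ in a tile $Q$, put $w(z,J)=|\operatorname{Br}(Q)\cap(z|J)|$. For fixed $z$ this variable is hypergeometric. Its mean is $D|J|/n\ge n/(50k^4)$, and its variance is at most its mean. By Chebyshev's inequality it is at least $u=n/(100k^4)$ with probability $1-o(1)$.

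Now fix $J$ and a tile $Q$. Let $Z$ be the set of $z\in Q$ such that $w(z,J)\ge u$ but $(z,J)$ does not $i$-serve $(z',J')$. Suppose $|Z|\ge|Q|/8=2^{D-3}$. At each node of $\operatorname{Br}(Q)$ whose length is outside $J$, choose a direction at random. Keep the members of $Z$ that follow the chosen direction at every such node they pass. Each is kept with probability at least $2^{u-D}$. Some outcome therefore leaves a set $Z'$ with $\log|Z'|\ge u-3$, all of whose branching nodes have lengths in $J$.

By (2), $Z'$ contains a long $i$-comb. Let $\eta$ be its last leaf. Its nodes lie in $\eta|J$ and have colour $i$ with $z'$. Its leaves lie in $Q$, hence in the class of $\eta$. So $(\eta,J)$ does $i$-serve $(z',J')$, contrary to $\eta\in Z$.

Thus $|Z|<|Q|/8$ for every $J$ and $Q$. The total probability of failure is at most $1/8+o(1)<1/3$.

*Step 4: linking.* By Step 3 and symmetry, with positive probability $(z,J)$ 1-serves $(z',J')$ and $(z',J')$ 0-serves $(z,J)$. Take the two witnessing combs. For a node $\sigma$ of the 1-comb and a leaf $\eta'$ of the 0-comb, we have $\sigma\in z|J$, so $\chi(\sigma,\eta')=\chi(\sigma,z')=1$. In the same way, a node $\sigma'$ of the 0-comb and a leaf $\eta$ of the 1-comb satisfy $\chi(\sigma',\eta)=\chi(\sigma',z)=0$. The combs are long and linked, which is the desired contradiction. □

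A single comb suffices to improve Corollary 1.12 of [1], where the height is $\lceil1/\varepsilon\rceil4^k$.

**Corollary 11.** *There is a function $t(k)\le2^{k+o(k)}$ such that, for all $f\colon X\times Y\to[0,1]$ and $\delta,\varepsilon>0$, a $(\lceil1/\varepsilon\rceil t(k),2\delta+\varepsilon)$-tree forces a uniform $(k,\delta)$-ladder.*

*Proof.* By Proposition 9, choose $t=t(k)\le2^{k+o(k)}$ such that every colouring of height $t$ has a comb of length at least $k$. Proposition 2.9 of [1] says that a $(\lceil1/\varepsilon\rceil(t-1)+1,\,s+\varepsilon)$-tree forces a uniform $(t,s)$-tree. Apply it with $s=2\delta$, and then use Lemma 3. □

## 5. The lower bound

Let $c$ colour the pairs of $\{0,\dots,t-1\}$ with 0 and 1. On nodes and leaves define
$$f_c(\sigma,\eta)=\begin{cases}b&\text{if }\sigma b\sqsubseteq\eta,\\[2pt] \dfrac{1+c(|\sigma\wedge\eta|,|\sigma|)}3&\text{if }\sigma\not\sqsubseteq\eta.\end{cases}$$
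This function admits a $(t,1)$-tree with all thresholds 0. Its two middle values are too close for a row of a ladder of scale greater than $1/3$ to separate them.

**Lemma 12.** *Let $k\ge2$, $\ell=\lfloor k/2\rfloor$ and $\delta>1/3$. If $f_c$ admits a $(k,\delta)$-ladder, there are a colour $i$ and levels*
$$a_1\le b_1<a_2\le b_2<\dots<a_\ell\le b_\ell$$
*such that $c(a_j,b_l)=i$ whenever $j<l$.*

*Proof.* Let $\chi=1$ where $f_c\ge1/2$ and $\chi=0$ elsewhere. Consider a row $x_u$ of the ladder with $u\ge2$.

If $r_u<1/3$, the row takes the value 0 on $y_1,\dots,y_{u-1}$ and values at least $2/3$ on the other leaves. Call this *type 1*. If $r_u\ge1/3$, it takes the value 1 on $y_u,\dots,y_k$. Then $r_u\le1-\delta<2/3$, so its other values are at most $1/3$. Call this *type 0*.

Some $\ell$ of these $k-1$ rows have the same type $i$. If $i=1$, list their indices as $u_1>\dots>u_\ell$, and put $\sigma_j=x_{u_j}$, $\eta_{j-1}=y_{u_j}$ and $\eta_\ell=y_1$. If $i=0$, list them as $u_1<\dots<u_\ell$, and put $\sigma_j=x_{u_j}$, $\eta_{j-1}=y_{u_j-1}$ and $\eta_\ell=y_k$. Either way we have an $i$-comb.

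Set $b_j=|\sigma_j|$ and $a_j=|\eta_{j-1}\wedge\eta_\ell|$. The leaf $\eta_\ell$ extends $\sigma_j(1-i)$ and $\eta_{j-1}$ does not, so $a_j\le b_j$. For $j<\ell$, both $\eta_j$ and $\eta_\ell$ extend it, so $b_j<a_{j+1}$. Finally, for $j<l$ the node $\sigma_l$ is an initial segment of $\eta_\ell$ of length $b_l>a_j$. Hence $|\sigma_l\wedge\eta_{j-1}|=a_j$, and $c(a_j,b_l)=\chi(\sigma_l,\eta_{j-1})=i$. □

**Theorem 13.** *For every $k\ge1$ we have $T(k)\ge2^{c_0k-2}$, where $c_0=1-\sqrt3/2$. In particular $T(k)>k$ for all $k\ge60$.*

*Proof.* Let $x=\lfloor c_0(k-3)\rfloor$. If $x<1$, then $c_0k<2$ and the bound is trivial. Otherwise put $t=2^x$, $\ell=\lfloor k/2\rfloor$ and $v=\ell-1$. Then
$$v\ge(k-3)/2\ge(2+\sqrt3)x.$$

Choose $c$ uniformly at random. From a configuration as in Lemma 12, retain only $i$, the levels $a_1,\dots,a_v$, and the levels $b_l$ with $x<l\le\ell$. Each retained $b_l$ prescribes the colours of $l-1$ pairs, and all these pairs are distinct. The probability that a configuration exists is therefore at most
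$$2\,t^v\prod_{l=x+1}^{\ell}t\,2^{-(l-1)}=2^{\,1+xv-(v-x)(v-x+1)/2}.$$
The inequality $v\ge(2+\sqrt3)x$ gives $(v-x)^2\ge2xv$ and $v-x>2$. So the exponent is negative.

For some $c$, then, $f_c$ admits a $(t,1)$-tree and no $(k,\tfrac12)$-ladder. Hence $T(k)>2^x\ge2^{c_0k-2}$. At $k=60$ the last quantity exceeds 64, and it grows by a factor $2^{c_0}>1.09$ with each increase of $k$. □

Lemma 12 only needs $\delta>1/3$. The same examples thus work for every ratio of tree scale to ladder scale below 3.

Let $r(K_{m,m})$ be the least $n$ such that every 2-colouring of the pairs of $[n]$ contains a monochromatic $K_{m,m}$.

**Corollary 14.** *$T(4m)\ge r(K_{m,m})$ for every $m\ge1$.*

*Proof.* Take $c$ on $t=r(K_{m,m})-1$ levels with no monochromatic $K_{m,m}$. If $f_c$ admitted a $(4m,\tfrac12)$-ladder, Lemma 12 would give one with parts $\{a_1,\dots,a_m\}$ and $\{b_{m+1},\dots,b_{2m}\}$. □

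## 6. The auxiliary threshold, and what remains open

**6.1. A conjectured formula fails.** The proof of Theorem 1.11 in [1] uses a two-parameter threshold, written $T_{\mathrm{CT}}(k,\ell)$ in [2]. It is the least $t$ such that every $(t,2\delta)$-tree has one of the following.

(I) Nodes $\sigma_1,\dots,\sigma_k$ and leaves $\eta_1,\dots,\eta_k$ such that $f(x_{\sigma_j},y_{\eta_l})$ is at least $r_{\sigma_j}+\delta$ for $l\le j$ and at most $r_{\sigma_j}$ for $l>j$.

(II) Nodes $\sigma_1,\dots,\sigma_\ell$ and leaves $\eta_1,\dots,\eta_\ell$ such that $f(x_{\sigma_j},y_{\eta_l})$ is less than $r_{\sigma_j}+\delta$ for $l\le j$ and at least $r_{\sigma_j}+2\delta$ for $l>j$.

Conjecture 20 of [2] proposes that $T_{\mathrm{CT}}(k,\ell)=2^{\min(k,\ell)-1}$.

**Proposition 15.** *$T_{\mathrm{CT}}(3,\ell)\ge\ell-1$ for all $\ell$. Hence the conjectured formula fails at $(3,\ell)$ for every $\ell\ge6$.*

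*Proof.* Let $f(\sigma,\eta)=b$ if $\sigma b\sqsubseteq\eta$, and $f(\sigma,\eta)=1/4$ if $\sigma\not\sqsubseteq\eta$. Take $\delta=1/2$ and all thresholds 0.

In (I) with $k=3$, both $\sigma_1$ and $\sigma_2$ would equal $\eta_1\wedge\eta_3$. But $\eta_2$ would extend both $\sigma_10$ and $\sigma_21$, which is impossible.

In (II), the nodes $\sigma_1,\dots,\sigma_{\ell-1}$ are initial segments of $\eta_\ell$. They are distinct, because $f(\sigma_j,\eta_l)>f(\sigma_l,\eta_l)$ for $j<l$. So the height is at least $\ell-1$. □

**6.2. What is open.** Theorems 10 and 13 give
$$1.097<\liminf_{k\to\infty}T(k)^{1/k}\le\limsup_{k\to\infty}T(k)^{1/k}\le\sqrt2.$$
We do not know whether the limit exists, nor the value of $T(4)$. A natural next target is $T(k)\le2^{k/4+o(k)}$. By Corollary 14, any exponent below $1/4$ would give $r(K_{m,m})\le(2-c)^m$ for some $c>0$ and all large $m$. The best upper bounds we know for that Ramsey number have the form $2^{m-o(m)}$; see [8].

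## Acknowledgement of provenance

The non-uniform ladders and the question about their growth rate are due to Conant and Terry [1]. The function $T(k)$, its first values, and the question whether $T(k)=k$ come from [2]. Up to their last terms, our two kinds of comb are the alternatives (I) and (II) of [1], with one side of each row required to follow from the tree order.

Extending a comb by one node and one leaf is the inductive step of Hodges [3], and Lemma 4(c) is a counting analogue of his Ramsey lemma for trees. For relations, Terry [4, Lemma 4.3] joins two ladders when the leaves of each look alike to the rows of the other. Theorem 10 needs the cross colours to be prescribed as well.

Finding complete subtrees in large subsets of a tree, as in Lemma 4(b), is a known device; compare [6]. Qualitative density results for ordered graphs with no monotone path of length two, a class that includes our staircases, appear in [7]. Lemma 8 is standard, the passage to tuples in Section 3 is a form of the tensor power trick, and the random colouring in Theorem 13 follows Erdős's method for Ramsey lower bounds.
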